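\documentclass{amsart}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\credal}{{\mathcal{P}}}
\newcommand{\expe}{{\mathbb{E}}}
\newcommand{\lexpe}{{\underline{\expe}}}
\newcommand{\uexpe}{{\overline{\expe}}}
\newcommand{\R}{{\mathbb{R}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title[Budgeted decision rules and committees]{Decomposable budgeted decision rules that respect dominance are governed by finitely many precise probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A budgeted decision rule returns at most $k$ acts when uncertainty is described by a credal set. Such rules have been built from regret, leaving open which of them can meet the usual axioms of rational choice. We call a rule decomposable if it can first be applied to the parts of a union or a sum of decision problems without changing the answer. We prove that every deterministic, decomposable $k$-budgeted rule that never selects an act dominated by a rejected one has a fixed committee of at most $k$ probabilities from the credal set: each selected act is, for some member, at least as good as every rejected act. No convexity, continuity or Archimedean axiom is assumed. If the rule selects only maximal acts, then every selected act is optimal for a member, and hence E-admissible. If it always fills its budget, then the members have fixed quotas that add up to $k$. We also characterise optimal assignment to $k$ weighted probabilities as the only monotone, translation invariant valuation of shortlists that satisfies Chernoff's condition for all inspection costs. Finally, for $k\ge3$ and any credal set with more than one element, no decomposable $k$-budgeted rule approximates the optimal maximin regret within a constant factor.
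\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that an analyst must pass a few options on to a decision maker, and that their rewards depend on a state of nature about which little is known. In imprecise probability, this knowledge is described by a set of probabilities, called a credal set. The standard decision rules, maximality and E-admissibility, return every option that cannot be ruled out \cite{Levi,Walley,Troffaes}. These may be far too many to inspect.

For this reason, Nakharutai, Destercke and Troffaes \cite{NDT} study \emph{$k$-budgeted} rules, which return at most $k$ options. They construct a minimax and a maximin rule from regret, and compare both with maximality. They also list other possible constructions, and note that choosing among them calls for an account of the properties that a budgeted rule should have. They leave that account open.

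Without a budget, two such properties are standard in this field \cite{SSK,VanCamp,DBDC}. The first is path independence \cite{Plott}: screening the options in batches does not change the result. The second is translation invariance: neither does adding the same uncertain reward to all options. Together, they say that the rule may be applied to the parts of a problem before the parts are combined, and we call such a rule \emph{decomposable}. Maximality and E-admissibility are decomposable. Properties of this kind underlie backward induction \cite{HT}, and they matter most in the large structured problems for which budgets are intended.

We show that decomposability and a budget together force a finite Bayesian structure. Let a deterministic rule be $k$-budgeted and decomposable, and let it never select an act that is dominated by a rejected act. Then the following hold.
\begin{itemize}
\item There is a \emph{committee} of at most $k$ probabilities from the credal set, the same for all decision problems, such that each selected act is, for some member, at least as good as every rejected act (Theorem~\ref{thm:committee}).
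\item If the rule always fills its budget, then each member has a fixed quota of top-ranked acts that are always selected, and the quotas add up to $k$ (Theorem~\ref{thm:committee}).
\item If the rule selects only maximal acts, then it selects only acts that are optimal for a member. If it is also scale invariant, then it is E-admissibility with respect to its committee, up to ties (Theorem~\ref{thm:strong}).
\end{itemize}
We then consider rules that, like those of \cite{NDT}, evaluate a shortlist as a whole, but with a value that depends on the shortlist only. Among monotone and translation invariant values, those that satisfy Chernoff's condition for all inspection costs are exactly the values of an assignment problem (Theorem~\ref{thm:assignment}). Decomposability does have a price: for $k\ge3$ and any credal set with more than one element, it excludes every constant-factor guarantee on maximin regret (Theorem~\ref{thm:regret}).

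For $k=1$, the committee theorem is the classical derivation of a prior from an additive ordering of acts \cite{BG,Chernoff}. For set-valued rules, the closest results are the characterisations of E-admissibility by Seidenfeld, Schervish and Kadane \cite{SSK} and by De Bock and de Cooman \cite{DBDC,DeBock}. These use a convexity or mixing axiom, which is what separates E-admissibility from maximality, and an Archimedean axiom. Here the budget takes the place of both. On a finite abstract set, every path independent rule collects the maxima of several orderings \cite{AM}, but their number cannot be bounded in terms of the budget \cite{DDY}. Particular procedures for choosing two options are axiomatised in \cite{ERR}. Finally, assignment values are known to have the substitutes property that we use \cite{Shapley,KC}, and on an abstract set they are not the only such values \cite{OPL}. Theorem~\ref{thm:assignment} gives a converse for acts.

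Section~\ref{sec:prelim} fixes notation and states the axioms. Section~\ref{sec:rejection} develops the geometry of rejected acts, from which Section~\ref{sec:committee} derives the committee and its consequences. Section~\ref{sec:assignment} treats the assignment criterion. Section~\ref{sec:cases} revisits the two applications of \cite{NDT}, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $\Omega$ be a finite set of states. An \emph{act} is an element of $\R^\Omega$, and real numbers are identified with constant acts. The credal set $\credal$ is a non-empty closed convex set of probability mass functions on $\Omega$. We write $\expe_p(f)=p\cdot f$, and $\lexpe(f)$ and $\uexpe(f)$ for the minimum and maximum of $\expe_p(f)$ over $p\in\credal$. An act $a$ \emph{dominates} $b$, written $a\succ b$, if $\lexpe(a-b)>0$.

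A \emph{menu} is a non-empty finite set of acts. The undominated acts of a menu $A$ are called \emph{maximal}, and they form the set $D_M(A)$. An act is \emph{E-admissible} in $A$ if it maximises $\expe_p$ over $A$ for some $p\in\credal$. A \emph{decision rule} $D$ assigns to every menu $A$ a non-empty subset $D(A)$. The acts in $D(A)$ are \emph{selected} and the others are \emph{rejected}. All rules in this paper are deterministic. Unless stated otherwise, ties between acts are broken by the lexicographic order on $\R^\Omega$.

\begin{definition}
A rule $D$ is \emph{$k$-budgeted} if $|D(A)|\le k$ for all $A$. It \emph{fills its budget} if $|D(A)|=\min\{k,|A|\}$ for all $A$.
\end{definition}

\begin{definition}
A rule $D$ is \emph{strongly consistent} if $D(A)\subseteq D_M(A)$ for all $A$, and \emph{weakly consistent} if $D(A)\cap D_M(A)\ne\emptyset$ for all $A$. It \emph{respects dominance} if in no menu a rejected act dominates a selected act.
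\end{definition}

The two notions of consistency are from \cite{NDT}. Respect for dominance lies between them: it follows from strong consistency, and it implies weak consistency.

The minimax and maximin rules $S_k^*$ and $S_k^+$ of \cite{NDT} select a set $S$ of $\min\{k,|A|\}$ acts that minimises, respectively,
\begin{align*}
mML(S,A)&\coloneqq\min_{a\in S}\max_{b\in A\setminus S}\uexpe(b-a),&
MmL(S,A)&\coloneqq\max_{b\in A\setminus S}\min_{a\in S}\uexpe(b-a).
\end{align*}
The optimal maximin regret is denoted by $MmL_k^+(A)$. Neither quantity increases when a selected act is exchanged for a rejected act that dominates it. So both rules respect dominance if ties are resolved by maximising $\sum_{a\in S}\expe_p(a)$ for a fixed $p\in\credal$.

Large menus are usually built from small ones. Choosing from $A$ or from $B$ gives the menu $A\cup B$. Choosing from both and adding the rewards gives $A+B\coloneqq\{a+b\colon a\in A,\ b\in B\}$.

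\begin{definition}
A rule $D$ is \emph{decomposable} if, for all menus $A$ and $B$,
\begin{align}
D(A\cup B)&=D\bigl(D(A)\cup D(B)\bigr),\label{eq:union}\\
D(A+B)&=D\bigl(D(A)+D(B)\bigr).\label{eq:sum}
\end{align}
It is \emph{scale invariant} if $D(tA)=tD(A)$ for all $A$ and all $t>0$.
\end{definition}

Equation~\eqref{eq:union} is path independence. The next lemma expresses decomposability through familiar axioms. The part concerning \eqref{eq:union} is well known \cite{AM}.

\begin{lemma}\label{lem:axioms}
A rule $D$ is decomposable if and only if, for all menus $A,B$ and all acts $f$,
\begin{align}
B\subseteq A&\implies D(A)\cap B\subseteq D(B),\tag{C}\label{ax:C}\\
D(A)\subseteq B\subseteq A&\implies D(B)=D(A),\tag{O}\label{ax:O}\\
D(A+f)&=D(A)+f.\tag{T}\label{ax:T}
\end{align}
If $D$ fills its budget, then \eqref{ax:C} implies \eqref{ax:O}.
\end{lemma}
\begin{proof}
Let $D$ be decomposable. Taking $B=A$ in \eqref{eq:union} gives $D(D(A))=D(A)$, and therefore $D(A\cup B)=D(D(A)\cup B)$ for all $A,B$. If $B\subsetneq A$, then $D(A)=D(D(B)\cup(A\setminus B))$, which gives \eqref{ax:C}. If $D(A)\subseteq B\subseteq A$, then $D(A)=D(D(A)\cup B)=D(B)$, which is \eqref{ax:O}. Taking $B=\{f\}$ in \eqref{eq:sum} gives $D(A+f)\subseteq D(A)+f$. The same inclusion for $A+f$ and $-f$ completes \eqref{ax:T}.

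Conversely, \eqref{ax:C} gives $D(A\cup B)\subseteq D(A)\cup D(B)$. If $a\in A$, $b\in B$ and $a+b\in D(A+B)$, then \eqref{ax:C} and \eqref{ax:T}, applied to the submenus $A+b$ and $a+B$, give $a\in D(A)$ and $b\in D(B)$. Hence $D(A+B)\subseteq D(A)+D(B)$. Now \eqref{ax:O} yields \eqref{eq:union} and \eqref{eq:sum}.

Finally, if $D$ fills its budget and $D(A)\subseteq B\subseteq A$, then $D(A)\subseteq D(B)$ by \eqref{ax:C}, and $|D(B)|\le|D(A)|$.
\end{proof}

These are Chernoff's condition \cite{Chernoff}, the outcast condition and translation invariance. With suitable tie-breaking, $S_k^*$ and $S_k^+$ fill their budget, respect dominance and satisfy \eqref{ax:T}. So \eqref{ax:C} is the only property that they would need in addition.

\begin{example}\label{ex:running}
Let $\Omega=\{\omega_1,\omega_2\}$ and $\credal=\{p\colon 0.2\le p(\omega_1)\le0.8\}$. Consider
\[
a_1=(10,0),\qquad a_2=(0,10),\qquad a_3=(4,4).
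\]
All three acts are maximal. The act $a_3$ is not E-admissible, since $a_1$ or $a_2$ always has expectation at least $5$. The worst regrets of the three acts are $6$, $6$ and $4$, so for $k=1$ both regret rules select $a_3$. From $\{a_1,a_3\}$ they select $a_1$, in violation of \eqref{ax:C}.
\end{example}

\section{Rejection regions}\label{sec:rejection}

In Section~\ref{sec:assignment} we will attach costs to acts. We therefore work here, and in Theorem~\ref{thm:committee}, with menus in any finite-dimensional Euclidean space $V$. Dominance means $a-b\in K$, where $K$ is a non-empty open convex cone with $0\notin K$. For ordinary acts, $V=\R^\Omega$ and $K=\{f\colon\lexpe(f)>0\}$. Throughout this section, $D$ is $k$-budgeted and decomposable. No form of consistency is assumed.

\subsection{Definition}

The \emph{rejection region} of a menu $A$ is
\[
R(A)\coloneqq\{x\in V\colon x\notin D(A\cup\{x\})\},
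\]
and $O(A)$ denotes its interior. Note that $A\cap R(A)=A\setminus D(A)$. The map $A\mapsto A\cup R(A)$ is the closure operator usually associated with a path independent rule \cite{Koshevoy}. We need only the following property.

\begin{lemma}\label{lem:cut}
If $B\subseteq A$ or $B\subseteq R(A)$, for menus $A$ and $B$, then $R(B)\subseteq R(A)$.
\end{lemma}
\begin{proof}
The first case is \eqref{ax:C}. In the second, let $x\in R(B)$ and $X=A\cup B\cup\{x\}$. By \eqref{ax:C}, $x$ and all elements of $B$ are rejected from $X$. So $D(X)\subseteq A\cup\{x\}\subseteq X$, and \eqref{ax:O} gives $D(A\cup\{x\})=D(X)\not\ni x$.
\end{proof}

\subsection{Convexity}

A budgeted rule cannot select from the middle of a long arithmetic progression.

\begin{lemma}\label{lem:window}
Let $f\ne0$ and $G=\{x+jf\colon j=0,\dots,n\}$. If $k\le j\le n-k$, then $x+jf\notin D(G)$.
\end{lemma}
\begin{proof}
Suppose that $x+jf$ is selected, and let $W=\{0,f,\dots,kf\}$. For each $i\in\{0,\dots,k\}$, the translate $W+x+(j-i)f$ is a submenu of $G$ that contains $x+jf$. By \eqref{ax:C} and \eqref{ax:T}, $if\in D(W)$. Thus $|D(W)|=k+1$, a contradiction.
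\end{proof}

\begin{lemma}\label{lem:convex}
For every menu $A$, the set $O(A)$ is convex.
\end{lemma}
\begin{proof}
Let $x\ne y$ belong to $O(A)$, let $t\in(0,1)$ be rational, and put $z=(1-t)x+ty$. Consider the progression $G=\{x+j(y-x)/n\colon j=0,\dots,n\}$, and let $B$ consist of its first $k$ and last $k$ terms. Choose $n$ such that $tn$ is an integer, and so large that $B\subseteq O(A)$ and $k\le tn\le n-k$. Then $z\in G\setminus B$, and $D(G)\subseteq B$ by Lemma~\ref{lem:window}. By \eqref{ax:O}, $D(B\cup\{z\})=D(G)$, so $z\in R(B)$. By Lemma~\ref{lem:cut}, $z\in R(A)$.

Hence, for rational $t\in(0,1)$, the open set $(1-t)O(A)+tO(A)$ is contained in $R(A)$, and therefore in $O(A)$. If $O(A)$ contains the balls of radius $\epsilon$ around $x$ and $y$, it thus contains the ball of radius $\epsilon$ around each rational convex combination of $x$ and $y$. These balls cover the segment between $x$ and $y$.
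\end{proof}

\subsection{Members}

We now read off the committee from the behaviour of the rule at small stakes.

\begin{definition}
A unit vector $u\in V$ is a \emph{member} of $D$ if, whenever $b$ is the unique maximiser of $x\mapsto u\cdot x$ over a menu $B$, we have $tb\in D(tB)$ for all sufficiently small $t>0$. The set $U$ of members is the \emph{committee} of $D$.
\end{definition}

\begin{lemma}\label{lem:polyhedron}
We have $|U|\le k$. If $O(A)\neq\emptyset$, then $U\ne\emptyset$ and
\begin{equation}\label{eq:polyhedron}
O(A)=\{x\in V\colon u\cdot x<t_u\text{ for all }u\in U\},
\qquad\text{where } t_u\coloneqq\sup_{x\in O(A)}u\cdot x\in\R\cup\{+\infty\}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $B$ is a set of $k+1$ members. Each $u\in B$ is the unique maximiser of $u\cdot x$ over $x\in B$. So $D(tB)=tB$ for small $t$, which exceeds the budget.

Now let $O=O(A)$ be non-empty. It is open and convex, so it is the interior of its closure $\overline O$. It is not all of $V$, because it misses $D(A)$. A closed convex set with non-empty interior is the intersection of its tangent half-spaces, that is, of its supporting half-spaces at boundary points where the supporting hyperplane is unique \cite[Theorem~18.8]{Rockafellar}. Let $z$ be such a boundary point of $\overline O$, with outer unit normal $u$. We show that $u\in U$.

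By \eqref{ax:T}, it suffices to consider a menu $\{0\}\cup B$, where $B$ is non-empty and $u\cdot b<0$ for all $b\in B$. For each $b\in B$, the ray $\{z+tb\colon t>0\}$ meets $O$. Otherwise, a hyperplane separating the ray from $O$ would support $\overline O$ at $z$ with an outer unit normal $u'$ satisfying $u'\cdot b\ge0$, contrary to uniqueness. By convexity, $z+tB\subseteq O$ for all sufficiently small $t>0$.

Fix any such $t$. As $z$ is not an interior point of $R(A)$, there is a point $z'\notin R(A)$ so close to $z$ that $z'+tB\subseteq O$. By Lemma~\ref{lem:cut}, $z'\notin R(z'+tB)$. By \eqref{ax:T}, this says that $0\in D(\{0\}\cup tB)$. So $u\in U$.

It follows that $U\neq\emptyset$ and $\overline O=\{x\colon u\cdot x\le t_u\text{ for all }u\in U\}$. Since $U$ is finite, taking interiors gives \eqref{eq:polyhedron}.
\end{proof}

\section{Committee rules}\label{sec:committee}

\subsection{Representation}

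The \emph{rank} of $a\in A$ for a vector $u$ is the number of $b\in A$ with $u\cdot b\ge u\cdot a$. The \emph{quota} $q_u$ of a member $u$ is the largest integer such that, in every menu, all acts of rank at most $q_u$ for $u$ are selected. The menu $\{0,u,\dots,ku\}$ shows that $0\le q_u\le k$.

\begin{theorem}\label{thm:committee}
Let $D$ be a $k$-budgeted decomposable rule that respects dominance, with committee $U$.
\begin{enumerate}
\item[(a)] We have $1\le|U|\le k$, and every member is non-negative on $K$. For ordinary acts, every member is a positive multiple of a mass function in $\credal$.
\item[(b)] For every menu $A$ and every $a\in D(A)$, there is a $u\in U$ such that
\begin{equation}\label{eq:justified}
u\cdot a\ge u\cdot b\quad\text{for all }b\in A\setminus D(A).
\end{equation}
\item[(c)] The quotas satisfy $\sum_{u\in U}q_u\ge1$ and $\sum_{u\in U}\max\{q_u,1\}\le k$.
\item[(d)] If $D$ is scale invariant, then all quotas are positive. If $D$ fills its budget, then all quotas are positive and $\sum_{u\in U}q_u=k$.
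\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $b$ is rejected from $A$, and let $x\in b-K$. By \eqref{ax:C}, $b$ is rejected from $A\cup\{x\}$. Since $b$ dominates $x$, also $x$ is rejected from this menu. Hence the open set $b-K$ is contained in $O(A)$. In particular, $O(A)$ is non-empty and $b$ lies in its closure. As every menu of $k+1$ acts has a rejected act, Lemma~\ref{lem:polyhedron} gives $1\le|U|\le k$.

Part (b) is now trivial if no act of $A$ is rejected. Otherwise \eqref{eq:polyhedron} holds. A selected act $a$ lies outside $O(A)$, so $u\cdot a\ge t_u$ for some $u\in U$. Every rejected act $b$ lies in the closure of $O(A)$, so $u\cdot b\le t_u$. This proves (b).

Suppose that $u\cdot f<0$ for some $u\in U$ and $f\in K$. For small $t>0$, the act $0$ is selected from $\{0,tf,\dots,ktf\}$. Some other act of this menu is rejected, and it dominates $0$, a contradiction. So $u$ is non-negative on $K$. For ordinary acts, $u$ is then non-negative on the closure $\{f\colon p\cdot f\ge0\text{ for all }p\in\credal\}$ of $K$. By the bipolar theorem, $u$ belongs to the closed convex cone $\{\lambda p\colon\lambda\ge0,\ p\in\credal\}$. This proves (a).

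For (c) and (d), we combine given menus $B_u$, one for each member, into
\begin{equation}\label{eq:clusters}
A=\bigcup_{u\in U}(B_u+Nu).
\end{equation}
Distinct members satisfy $u\cdot v<1$. We can therefore take $N$ so large that every member $u$ strictly prefers all acts of its own cluster $B_u+Nu$ to all acts of the other clusters.

First take $B_u=\{0,u,\dots,ku\}$. For small $t>0$, the set $D(tA)$ contains at least $\max\{q_u,1\}$ acts from the scaled cluster of $u$, by the definitions of quota and member. This gives the second inequality in (c).

Next, by the maximality of $q_u$, choose $B_u$ with a rejected act $b_u$ of rank $q_u+1$ for $u$. By \eqref{ax:C} and \eqref{ax:T}, each $b_u+Nu$ is rejected from $A$. By (b), every selected act is, for some $u$, one of the $q_u$ other acts that $u$ values at least as highly as $b_u+Nu$. Hence
\[
1\le|D(A)|\le\sum_{u\in U}q_u,
\]
which completes (c). If $D$ fills its budget, then $|D(A)|=k$, because $A$ has a rejected act. Thus
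\[
k\le\sum_{u\in U}q_u\le\sum_{u\in U}\max\{q_u,1\}\le k,
\]
so the quotas are positive and add up to $k$. Finally, under scale invariance the factor $t$ can be dropped from the definition of a member, which gives $q_u\ge1$.
\end{proof}

For ordinary acts we rescale the members, and regard the committee as a set $\Pi\subseteq\credal$. By (b), on a menu where no member has ties, $D(A)$ is a union of initial segments of the members' rankings. If $D$ fills its budget, and the members' lists of $q_p$ best acts together contain $k$ distinct acts, then these acts are exactly $D(A)$.

Every finite $\Pi\subseteq\credal$, with any positive quotas adding up to $k$, arises from such a rule. Give $q_p$ seats to each $p$, order the seats, and let each seat in turn take its best remaining act, if there is one. This is a rule with slot-specific priorities \cite{KS}. At each step, the acts remaining from a submenu are among those remaining from the menu, which gives \eqref{ax:C}. The rule clearly satisfies \eqref{ax:T}, fills its budget and respects dominance. By (c), its committee and quotas are the prescribed ones.

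\subsection{Strong consistency}

Under strong consistency, each member is confined to its best acts.

\begin{theorem}\label{thm:strong}
Let $D$ be $k$-budgeted, decomposable and strongly consistent. Then its committee $\Pi\subseteq\credal$ has at most $k$ elements, and for every menu $A$,
\begin{equation}\label{eq:upper}
D(A)\subseteq\bigcup_{p\in\Pi}\arg\max_{a\in A}\expe_p(a).
\end{equation}
If $D$ is also scale invariant, then for every menu $A$,
\begin{equation}\label{eq:lower}
D(A)\cap\arg\max_{a\in A}\expe_p(a)\ne\emptyset\quad\text{for all }p\in\Pi,
\end{equation}
and $\Pi$ is the only finite set of mass functions that satisfies \eqref{eq:upper} and \eqref{eq:lower}. Conversely, every non-empty $\Pi\subseteq\credal$ with $|\Pi|\le k$ is the committee of a rule with all four properties.
\end{theorem}
\begin{proof}
For $\epsilon>0$, let $A_\epsilon=A\cup(A-\epsilon)$. All acts of $A-\epsilon$ are dominated in $A_\epsilon$, and hence rejected. By \eqref{ax:O}, $D(A_\epsilon)=D(A)$. For $a\in D(A)$, Theorem~\ref{thm:committee}(b) applied to $A_\epsilon$ gives a $p\in\Pi$ with
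\[
\expe_p(a)\ge\max_{b\in A}\expe_p(b)-\epsilon.
\]
As $\Pi$ is finite, one $p$ serves for arbitrarily small $\epsilon$. This proves \eqref{eq:upper}.

Let $D$ be scale invariant, and suppose that \eqref{eq:lower} fails for $p$. A maximiser $a$ of $\expe_p$ over $A$ then has rank $1$ in $D(A)\cup\{a\}$. Since $q_p\ge1$, it is selected from that menu, contrary to \eqref{ax:O}.

If $\Pi$ and $\Pi'$ both satisfy \eqref{eq:upper} and \eqref{eq:lower}, consider $A=\{p/\|p\|\colon p\in\Pi\cup\Pi'\}$. Each of these $p$ has the unique maximiser $p/\|p\|$. So $D(A)$ equals both $\{p/\|p\|\colon p\in\Pi\}$ and $\{p/\|p\|\colon p\in\Pi'\}$, and $\Pi=\Pi'$.

Conversely, given $\Pi$, select for each $p\in\Pi$ the lexicographically largest maximiser of $\expe_p$. This rule collects the maxima of at most $k$ total orders, each invariant under translation and positive scaling. So it is $k$-budgeted and scale invariant, and satisfies \eqref{ax:C}, \eqref{ax:O} and \eqref{ax:T}. It is strongly consistent because E-admissible acts are maximal. Its committee is $\Pi$ by uniqueness.
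\end{proof}

It is suggested in \cite{NDT} that the budget could grow with the size of the menu. For decomposable rules, this gives no additional freedom.

\begin{corollary}\label{cor:dichotomy}
Let $D$ be decomposable and strongly consistent. If $D$ selects, from even one menu, an act that is not E-admissible, then there are menus of every size from which $D$ rejects nothing.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:strong}, $|D(A)|$ is unbounded. By \eqref{ax:C}, every menu $B\subseteq D(A)$ satisfies $D(B)=B$.
\end{proof}

The next example shows what the assumptions of Theorem~\ref{thm:strong} contribute.

\begin{example}
In Example~\ref{ex:running}, each of the following strongly consistent, scale invariant rules selects $a_3$, which is not E-admissible.
\begin{itemize}
\item Maximality, which is decomposable but has no budget.
\item The rule that selects one maximiser of $\lexpe$, which satisfies \eqref{ax:C} and \eqref{ax:O}, but not \eqref{ax:T}.
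\item The rule that keeps the maximal acts among the two best for $p=(0.8,0.2)$, which satisfies \eqref{ax:C} and \eqref{ax:T}, but not \eqref{ax:O}.
\end{itemize}
Scale invariance is needed for \eqref{eq:lower}. Always select the best acts for $(0.8,0.2)$ and $(0.2,0.8)$, and let $v$ be the average of the two optimal expectations. Select the best act for $(0.5,0.5)$ as well if its expectation is at least $v-1$. Removing acts cannot raise $v$, and removing rejected acts does not change it, so this rule is decomposable. It has three members. From $\{(10,0),(0,10),(6,6)\}$, it rejects the best act for $(0.5,0.5)$.
\end{example}

\subsection{Weak consistency}

Without respect for dominance, the committee still governs almost every menu, provided that the rule is measurable. We call $D$ \emph{Borel} if, for each $n$, the set of tuples $(x,b_1,\dots,b_n)$ with $x\in R(\{b_1,\dots,b_n\})$ is a Borel set.

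\begin{theorem}\label{thm:weak}
Let $D$ be $k$-budgeted, decomposable and Borel. Then $1\le|U|\le k$ and, for each $n$, the conclusion of Theorem~\ref{thm:committee}(b) holds for Lebesgue-almost every menu of $n$ acts. If $D$ is also weakly consistent, then at least one member is a positive multiple of a mass function in $\credal$.
\end{theorem}
\begin{proof}
We first show that every density point $x$ of $R(B)$ lies in $O(B)$. Let $Z$ be a ball centred at $0$, so small that $(x+(k+1)Z)\setminus R(B)$ has volume less than $\operatorname{vol}(Z)/(2k)$. Let $y\in x+Z$. For each integer $j$ with $0<|j|\le k$, the map $f\mapsto y+jf$ sends $Z$ into $x+(k+1)Z$ and does not decrease volume. So there is a non-zero $f\in Z$ for which all $2k$ points $y+jf$ lie in $R(B)$. Lemmas~\ref{lem:window} and~\ref{lem:cut} give $y\in R(B)$, as required.

The tuples $(x,b_1,\dots,b_n)$ for which $x$ belongs to $R(\{b_1,\dots,b_n\})$ without being a density point of it form a Borel set. This set is null, by Lebesgue's density theorem and Fubini's theorem. Hence, for almost every menu $A$, each rejected act $b$ lies in $O(A\setminus\{b\})\subseteq O(A)$. The first two assertions now follow from Lemma~\ref{lem:polyhedron}, exactly as in Theorem~\ref{thm:committee}.

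Suppose that no member is a positive multiple of an element of $\credal$. By the bipolar theorem, for each $u\in U$ there is an $f_u\succ0$ with $u\cdot f_u<0$. Form the menu \eqref{eq:clusters} with $B_u=\{0,f_u,\dots,kf_u\}$. Within its own cluster, $u$ ranks the acts in the reverse order of dominance. All these comparisons are strict, so after a small perturbation they still hold and \eqref{eq:justified} applies. Let $a$ be selected, with $u$ as in \eqref{eq:justified}. The cluster of $u$ has $k+1$ acts, so it contains a rejected act $b$. Then $a$ lies in that cluster too, and $b\succ a$. Thus no selected act is maximal.
\end{proof}

\subsection{Regret}

Decomposable rules can lose the whole benefit that a larger budget brings to maximin regret.

\begin{theorem}\label{thm:regret}
Let $\credal$ have more than one element, and let $D$ be $k$-budgeted and decomposable. For every integer $n\ge k$, there is a menu $A$ with
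\[
MmL(D(A),A)\ge n-k+1,\qquad MmL_1^+(A)=n,\qquad MmL_k^+(A)\le\lceil n/k\rceil.
\]
If $k\ge3$, there is also a menu $B$ with $MmL(D(B),B)\ge n-k+1$ and $1\le MmL_k^+(B)\le k-1$.
\end{theorem}
\begin{proof}
Some act has different lower and upper expectations. After scaling it and adding a constant, we obtain $f$ with $\lexpe(f)=-1$ and $\uexpe(f)=1$. Then $\uexpe(jf-if)=|j-i|$. Let $A=\{jf\colon j=-n,\dots,n\}$. The best single act is $0$, with regret $n$, and $k$ intervals of radius $\lceil n/k\rceil$ cover the indices. By Lemma~\ref{lem:window}, every selected act has $|j|\ge n-k+1$. So $0$ is rejected, and it causes regret at least $n-k+1$.

Let $B=\{0\}\cup\{jf\in A\colon|j|\ge n-k+1\}$. By \eqref{ax:O}, $D(B)=D(A)$, so the same lower bound holds. The shortlist $\{-nf,0,nf\}$ has regret $k-1$ in $B$, and every proper subset of $B$ has regret at least $1$.
\end{proof}

\section{Assignment criterion}\label{sec:assignment}

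\subsection{Definition}

The quotas do not say how the budget is filled when members favour the same acts. We can settle this for rules that value a shortlist as a whole, and weigh that value against the cost of inspecting its elements.

An \emph{option} is a pair $(a,c)$ of an act and a real cost. A \emph{shortlist value} is a symmetric function $w\colon(\R^\Omega)^k\to\R$. In a finite set of at least $k$ options, an \emph{optimal shortlist} is a subset of $k$ options $(a_j,c_j)$ that maximises the net value $w(a_1,\dots,a_k)-\sum_jc_j$. Only differences between costs matter, so negative costs are harmless.

\begin{definition}
A shortlist value $w$
\begin{itemize}
\item is \emph{monotone} if $w(a,a_2,\dots,a_k)\ge w(b,a_2,\dots,a_k)$ whenever $\lexpe(a-b)\ge0$;
\item is \emph{translation invariant} if $w(a_1+f,\dots,a_k+f)-w(a_1,\dots,a_k)$ depends only on $f$;
\item \emph{satisfies Chernoff's condition} if $S_X\cap Y\subseteq S_Y$ whenever sets of options $Y\subseteq X$ have unique optimal shortlists $S_Y$ and $S_X$.
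\end{itemize}
\end{definition}

The last property is a fixed-size form of the substitutes condition of \cite{KC}. Shift-invariant structures of this kind on the integer lattice appear in the theory of tropical ideals \cite{MR}.

\subsection{Representation}

\begin{theorem}\label{thm:assignment}
A shortlist value $w$ is monotone, is translation invariant and satisfies Chernoff's condition if and only if there are $p_1,\dots,p_k\in\credal$, weights $\lambda_1,\dots,\lambda_k\ge0$ and a constant $C$ such that, for all acts $a_1,\dots,a_k$,
\begin{equation}\label{eq:assignment}
w(a_1,\dots,a_k)=C+\max_{\sigma}\sum_{j=1}^k\lambda_j\,\expe_{p_j}(a_{\sigma(j)}),
\end{equation}
where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$.
\end{theorem}
\begin{proof}
Let $w$ have the three properties. Adding a constant $t$ to all its arguments changes $w$ by an amount that is additive and non-decreasing in $t$, and hence linear in $t$. Together with monotonicity, this shows that $w$ is Lipschitz continuous.

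\emph{Step 1: a decomposable rule.} We define a rule $D$ on $V=\R^\Omega\times\R$. If $|X|\le k$, let $D(X)=X$. Otherwise, let $D(X)$ be an optimal shortlist. Between two optimal shortlists, prefer the one that contains the lexicographically largest element of their symmetric difference. This rule fills its budget and satisfies \eqref{ax:T}.

To check \eqref{ax:C}, list the options of $X$ in increasing lexicographic order, and lower the cost of the $i$th option by $2^i\epsilon$. For small $\epsilon>0$, every submenu with at least $k$ options then has a unique optimal shortlist, namely the perturbed copy of the one that $D$ selects. So \eqref{ax:C} follows from Chernoff's condition for $w$. By Lemma~\ref{lem:axioms}, $D$ is decomposable. It respects dominance for the cone
\[
K=\{(f,c)\colon\lexpe(f)>0,\ c<0\},
\]
because exchanging an option for one that dominates it strictly raises the net value.

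\emph{Step 2: its committee.} By Theorem~\ref{thm:committee}, the members of $D$ have positive quotas adding up to $k$. Being non-negative on $K$, each member is a non-zero functional of the form $(a,c)\mapsto\lambda\expe_p(a)-\gamma c$, with $p\in\credal$ and $\lambda,\gamma\ge0$. Suppose that $\gamma=0$. Then, from the constant acts $0,1,\dots,k$, the act $k$ would be selected however high its cost, which is impossible. So we can rescale the members to
\[
(a,c)\mapsto\ell_i(a)-c,\qquad i=1,\dots,r,
\]
where the $\ell_i$ are distinct and of the form $\lambda\expe_p$. Let $q_1,\dots,q_r$ be their quotas. Call a map $\tau\colon\{1,\dots,k\}\to\{1,\dots,r\}$ an \emph{allocation} if it takes each value $i$ exactly $q_i$ times, and put
\[
w_0(a_1,\dots,a_k)\coloneqq\max_\tau\sum_{j=1}^k\ell_{\tau(j)}(a_j),
\]
where $\tau$ ranges over allocations. This function has the form \eqref{eq:assignment}, so it remains to show that $w-w_0$ is constant.

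\emph{Step 3: prices.} Let $Q_\tau$ be the open convex set of tuples at which $\tau$ is the unique optimal allocation. Distinct allocations give distinct linear functions, so the union of the $Q_\tau$ is dense. Fix $(a_1,\dots,a_k)\in Q_\tau$. We construct dual prices for this assignment problem in the usual way. For $h\ne i$, give the arc from $h$ to $i$ the length
\[
d(h,i)\coloneqq\min_{j\colon\tau(j)=h}\bigl(\ell_h(a_j)-\ell_i(a_j)\bigr).
\]
Every simple cycle has positive length, since moving one minimising act along each of its arcs gives another allocation. The same is true after all arcs are shortened by a small $\delta>0$. With the shortened arcs, let $\pi_h$ be the least length of a walk starting at $h$, the empty walk included. Then $\pi_h\le d(h,i)-\delta+\pi_i$. Define
\[
\phi(a)\coloneqq\max_i\bigl(\ell_i(a)-\pi_i\bigr),
\]
and let $N_i$ be the open set of acts for which $i$ is the unique maximiser. The inequalities $\pi_h-\pi_i<d(h,i)$ say that $a_j\in N_{\tau(j)}$ for all $j$.

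\emph{Step 4: using the quotas.} Take $2k$ distinct acts $b_j,b'_j\in N_{\tau(j)}$, for $j=1,\dots,k$. For $\epsilon>0$, consider the menu of options
\[
\bigl(b_j,\phi(b_j)-\epsilon\bigr),\qquad\bigl(b'_j,\phi(b'_j)\bigr),\qquad j=1,\dots,k.
\]
Member $i$ gives the score $\pi_i+\epsilon$ to the $q_i$ options of the first kind with $\tau(j)=i$, and a strictly smaller score to all other options. These $q_i$ options have rank $q_i$, so they are selected. Hence the $k$ options of the first kind form an optimal shortlist, and
\[
w(b_1,\dots,b_k)-\sum_j\phi(b_j)+k\epsilon\ \ge\ w(b'_1,\dots,b'_k)-\sum_j\phi(b'_j).
\]
Let $\epsilon$ tend to $0$, and exchange the roles of the two tuples. By continuity, $w(b_1,\dots,b_k)-\sum_j\phi(b_j)$ is constant on $\prod_jN_{\tau(j)}$. On this neighbourhood of $(a_1,\dots,a_k)$, we have $\phi(b_j)=\ell_{\tau(j)}(b_j)-\pi_{\tau(j)}$. Thus $w-w_0$ is locally constant on $Q_\tau$, and therefore constant on $Q_\tau$. The continuous function $w-w_0$ takes finitely many values on a dense subset of a connected space, so it is constant.

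\emph{The converse.} A function of the form \eqref{eq:assignment} is clearly monotone and translation invariant. Chernoff's condition follows from the standard exchange argument for assignments; compare \cite{Shapley}. Call the indices $j$ seats, and fix optimal assignments of $S_X$ and $S_Y$ to the seats. Suppose that $x_0\in(S_X\cap Y)\setminus S_Y$. As long as $x_i\in S_X$, let $x_{i+1}$ be the option that holds, in the second assignment, the seat that $x_i$ holds in the first. No option is repeated, so the sequence ends at some $x_m\in S_Y\setminus S_X$. Exchange the holders of the visited seats between the two assignments. This gives assignments of
\[
(S_X\setminus\{x_0\})\cup\{x_m\}\subseteq X
\qquad\text{and}\qquad
(S_Y\setminus\{x_m\})\cup\{x_0\}\subseteq Y
\]
with the same total net value as before. This contradicts the uniqueness of $S_X$ and $S_Y$.
\end{proof}

Given the parameters in \eqref{eq:assignment}, an optimal shortlist from $n$ options is found by computing $kn$ precise expectations and solving one assignment problem. This takes time polynomial in both $n$ and $k$, and needs no optimisation over the credal set. Taking all $p_j$ equal, with equal positive weights and no costs, gives the $k$ best acts for a single probability. Taking different $p_j$ rewards shortlists whose acts complement each other.

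\section{Two illustrative use cases}\label{sec:cases}

\subsection{Financial investment example}

In the investment problem of \cite[Section~6.1]{NDT}, the minimax rule with $k=3$ selects $\{a_1,a_7,a_8\}$ from ten stocks. Suppose that six rejected stocks are withdrawn, leaving $\{a_1,a_7,a_8,a_9\}$. By the table of upper expectations given there, omitting $a_1$, $a_7$, $a_8$ or $a_9$ has regret $2.9$, $8.7$, $8.0$ or $4.6$, respectively. So the rule now drops $a_1$ in favour of $a_9$.

The three mass functions
\[
(0.1,0.2,0.1,0.3,0.3),\qquad(0.1,0.05,0.2,0.4,0.25),\qquad(0.3,0.2,0.2,0.2,0.1)
\]
belong to the credal set of that problem. Their best stocks are $a_1$, $a_7$ and $a_8$, with expectations $60.2$, $72.25$ and $63.4$. With this committee, positive weights and no costs, the assignment criterion returns the same shortlist from the ten stocks. It also keeps that shortlist whichever rejected stocks are withdrawn.

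\subsection{Multi-label example}

With $n$ labels and Hamming utility, the menu of $2^n$ predictions is a sum $A_1+\dots+A_n$ of menus with two acts each. A decomposable $k$-budgeted rule can process one label at a time, without ever comparing more than $2k$ acts. By Theorem~\ref{thm:strong}, if the rule is strongly consistent, then each of its predictions is obtained by thresholding at $1/2$ the marginals of one of at most $k$ fixed distributions, up to ties. In the example of \cite[Section~6.2]{NDT}, the maximin shortlist $\{[100],[101]\}$ is produced in this way by the product distributions with marginals $(0.6,0.4,0.1)$ and $(0.6,0.4,0.7)$. For $k\geq3$, Theorem~\ref{thm:regret} shows that no fixed committee stays close to the optimal maximin regret on all menus.

\section{Discussion and conclusion}\label{sec:conclusion}

We have shown that a decomposable $k$-budgeted rule that respects dominance has at most $k$ precise probabilities, fixed in advance, which justify all its selections. In particular, there is no decomposable and strongly consistent budgeted rule that ever selects one of the acts on which maximality and E-admissibility disagree.

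This gives a common test for the constructions discussed in \cite{NDT}: minimising regret, shrinking the credal set, and ranking acts by a score such as a degree of E-admissibility \cite{JSA}. Any translation invariant rule of these kinds that respects dominance either has a fixed committee, or sometimes gives a different answer when the options are screened in batches. If the whole menu is available at once and maximin regret is the objective, Theorem~\ref{thm:regret} is a reason to give up decomposability. If the problem must be solved in parts without changing the answer, the design of the rule starts with the choice of its committee.

Some limits should be noted. The rules must be defined on all finite menus, so the results do not apply to a rule designed for one fixed family of problems. Theorem~\ref{thm:committee} gives the committee and the quotas, but not how the remaining places are allotted when members agree; we have determined this only in the setting of Theorem~\ref{thm:assignment}. Finally, we have not treated randomised rules that are translation invariant only in distribution. Lemma~\ref{lem:window} fails for them, and their structure is a natural subject for further work.

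\end{document}
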